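# A short proof of the error bound for spatial allele frequency covariance estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The ancestry localization algorithm GAP of Bhaskar, Javanmard, Courtade and Tse begins by estimating the spatial covariance of allele frequencies from genotypes. Their main theorem bounds the error of these estimates, uniformly over all pairs of sampled individuals. We give a short proof of this theorem under the same hypotheses, with the constants $(5,16,8)$ reduced to $(2,\tfrac32,\tfrac34)$. The proof uses the Cauchy–Schwarz inequality once, for the bias at a single SNP, and Hoeffding's inequality once, for the average over SNPs. It also avoids an intermediate estimate in the original argument that is false in general.

## 1 Introduction

Individuals with nearby geographic origins tend to be genetically similar, and this similarity can be used to place them on a map. Principal components analysis (PCA) is the standard tool for doing so (Novembre et al. 2008), and its behavior has been studied under several population models (Patterson et al. 2006; McVean 2009; Feldman and Rosset 2026). Bhaskar et al. (2016) instead model allele frequencies as stationary random fields. Their algorithm GAP estimates the covariance function of these fields, converts it to local distances, and embeds the sample in the plane. Their Theorem 1, the only numbered theorem of that paper, guarantees the accuracy of the first step.

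The difficulty is that the mean frequency of each SNP is unknown, so genotypes must be centered at a sample mean. The effect of this centering on expectations is well understood. Pickrell and Pritchard (2012) express the centered covariance through row and column averages of the uncentered one, and Ochoa and Storey (2021) describe the resulting bias of the standard kinship estimator. Van Waaij et al. (2022) compute the expectations of several centered statistics and prove convergence to those expectations in Frobenius norm. The only proof of the GAP error bound that we know of is the original one. It takes a different route, comparing the sample mean with the true mean in absolute value at every SNP.

In this work, we derive the bound directly from the expectations of the estimators. The centering identities are those of the works just cited, and the use of Hoeffding's inequality across SNPs with a union bound is already in Bhaskar et al. (2016). Our contribution is to observe that a single covariance inequality controls all the bias terms, after which the sample mean needs no concentration estimate at all. The resulting proof is shorter than the original and closes a gap in it.

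## 2 Methods

### 2.1 Model

We use the model of Bhaskar et al. (2016). There are $n$ individuals at fixed locations $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^2$, typed at $p$ SNPs. Each SNP $\ell$ has a random allele frequency field $q_\ell(\cdot)$ with values in $[0,1]$, satisfying

$$
\mathbb E\,q_\ell(\mathbf z)=\mu_\ell,\qquad \operatorname{Cov}\big(q_\ell(\mathbf z),q_\ell(\mathbf z')\big)=\eta(\mathbf z-\mathbf z').
$$

Write $q_{i\ell}=q_\ell(\mathbf z_i)$. Given these frequencies, the genotypes $x_{i\ell}\sim\mathsf{Binomial}(2,q_{i\ell})$ are independent. Distinct SNPs are independent. We set

$$
K_{ij}=\eta(\mathbf z_i-\mathbf z_j),\qquad \kappa=\frac1n\sum_{i,j=1}^n K_{ij}.
$$

Thus $\kappa=\mathbf 1^{\mathsf T}K\mathbf 1$ for the unit vector $\mathbf 1=(1/\sqrt n,\dots,1/\sqrt n)^{\mathsf T}$, as in the original statement.

### 2.2 Estimators

Let $y_{i\ell}=x_{i\ell}/2$ and $\hat\mu_\ell=\frac1n\sum_i y_{i\ell}$. GAP estimates $\eta(\mathbf z_i-\mathbf z_j)$, for $i\ne j$, and $\eta(\mathbf 0)$ by

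$$
\hat\eta_{i,j}=\frac1p\sum_{\ell=1}^p (y_{i\ell}-\hat\mu_\ell)(y_{j\ell}-\hat\mu_\ell),
\qquad
\hat\eta_0=\frac1p\sum_{\ell=1}^p\Big(\frac1n\sum_{i=1}^n\frac{x_{i\ell}^2-x_{i\ell}}{2}-\hat\mu_\ell^2\Big). \tag{1}
$$

## 3 Results

We show that, with probability at least $1-(n+1)^{-2}$, all the estimates in (1) have error at most

$$
2\sqrt{\frac{2\log(n+1)}{p}}+\frac32\sqrt{\frac{\kappa}{n}}+\frac{3}{4n}
$$

(Theorem 1, Supplementary Information §1.1). Each term has one source. The first is the fluctuation of an average over $p$ independent SNPs. The second is the bias caused by correlation between an individual's allele frequency and the average frequency in the sample. The third is the bias caused by including an individual's own genotype in $\hat\mu_\ell$.

The two bias terms are of the right order (§1.3). Table 1 compares the two arguments, and the complete proof is in §2.1.

**Table 1: Ingredients of the two proofs**

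| | Bhaskar et al. (2016) | This paper |
|---|---|---|
| Applications of Hoeffding's inequality | four, one of them conditional | one |
| Families of events | five | one |
| Treatment of $\hat\mu_\ell$ | whitening by $K^{-1/2}$, Chebyshev's inequality, a tail integral with an optimized cutoff | Cauchy–Schwarz |
| Constants | $5,\ 16,\ 8$ | $2,\ 3/2,\ 3/4$ |

## 4 Discussion

The simplification comes from taking expectations before absolute values. The sample mean $\hat\mu_\ell$ can fluctuate on the scale $n^{-1/2}$ even when $\kappa=0$. However, $\hat\mu_\ell$ depends only on SNP $\ell$, so the summands in (1) remain independent, and these fluctuations average out along with all the other noise. Only covariances with $\hat\mu_\ell$ survive, and binomial sampling contributes just $O(1/n)$ to them.

Our result concerns the estimation step of GAP. We do not address the later embedding step or its comparison with PCA.

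---

# Supplementary Information

## §1 Error bound for the covariance estimators

### §1.1 Statement

**Theorem 1.** *Under the model of Section 2.1, for any $n,p\ge1$, let*

$$
\Delta=2\sqrt{\frac{2\log(n+1)}{p}}+\frac32\sqrt{\frac{\kappa}{n}}+\frac{3}{4n}.
$$

*With probability at least $1-(n+1)^{-2}$, the estimators (1) satisfy*

$$
|\hat\eta_{i,j}-\eta(\mathbf z_i-\mathbf z_j)|\le\Delta\quad\text{for all } i\ne j,
\qquad\text{and}\qquad
|\hat\eta_0-\eta(\mathbf 0)|\le\Delta .
$$

**Remark 1.1.** Theorem 1 of Bhaskar et al. (2016) is the same assertion with $\Delta$ replaced by the larger quantity $5\sqrt{2\log(n+1)/p}+16\sqrt{\kappa/n}+8/n$. It therefore follows at once.

The proof is given in §2.1 and does not depend on §1.2 or §1.3.

### §1.2 Relation to the previous proof

We refer to the arXiv version of Bhaskar et al. (2016), Supplementary Information §3.1. That proof passes through the estimate

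$$
\mathbb E|\hat\mu_\ell-\mu_\ell|\le \frac2n+4\sqrt{\frac\kappa n}. \tag{2}
$$

To obtain it, the integral $\int_s^\infty 2e^{-nt^2/2}\,dt$ is bounded by $2/n$ for every $s>0$. In fact this integral tends to $\sqrt{2\pi/n}$ as $s\to0$.

Estimate (2) itself can fail. Take $q_\ell\equiv\frac12$, so that $\kappa=0$. Then $\hat\mu_\ell-\mu_\ell=S/(4n)$, where $S$ is a sum of $2n$ independent uniform signs. We have $\mathbb ES^2=2n$ and $\mathbb ES^4\le3(2n)^2$, so Hölder's inequality gives

$$
\mathbb E|\hat\mu_\ell-\mu_\ell|\ \ge\ \frac1{4n}\cdot\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ \ge\ \frac1{\sqrt{24n}} .
$$

This contradicts (2) for $n>96$. Hence any argument that bounds the centering error by a multiple of $\frac1p\sum_\ell|\hat\mu_\ell-\mu_\ell|$ incurs a term of order $n^{-1/2}$ in this example, where the theorem allows only $8/n$ as $p\to\infty$. Such an argument still proves consistency, but not the stated bound.

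### §1.3 Sharpness of the bias terms

Let $q_\ell(\mathbf z)=\frac12+\frac12\cos(z^{(1)}+\Theta_\ell)$, where $z^{(1)}$ is the first coordinate and the phases $\Theta_\ell$ are independent and uniform on $[0,2\pi]$. Then $\eta(\mathbf z)=\frac18\cos z^{(1)}$. Place $n(1+m)/2\ge2$ individuals on the line $z^{(1)}=0$ and the rest on the line $z^{(1)}=\pi$, where $0\le m\le1$.

Here $\kappa/n=m^2/8$ and $\operatorname{Var}y_{i\ell}-\operatorname{Var}q_{i\ell}=\frac12\mathbb E[q_{i\ell}(1-q_{i\ell})]=\frac1{16}$. For two individuals $i\neq j$ on the first line, identities (4) and (6) below give

$$
\eta(\mathbf z_i-\mathbf z_j)-\mathbb E\hat\eta_{i,j}
=\frac{2m-m^2}{8}+\frac1{16n}
\ \ge\ \sqrt{\frac{\kappa}{8n}}+\frac1{16n}.
$$

Since $\hat\eta_{i,j}$ converges to its mean as $p\to\infty$, the last two terms of $\Delta$ can be improved only by constant factors.

## §2 Proofs

We use one external result, Hoeffding's inequality (Hoeffding 1963, Theorem 2). If $W$ is the average of $p$ independent random variables with values in $[-1,1]$, then

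$$
\mathbb P\big(|W-\mathbb EW|\ge t\big)\le2e^{-pt^2/2}\qquad\text{for all } t>0. \tag{3}
$$

### §2.1 Proof of Theorem 1

**Step (1): Bias at one SNP.** Fix a SNP and drop the index $\ell$. Conditioning on the allele frequencies gives

$$
\mathbb Ey_i=\mathbb E\hat\mu=\mu,\qquad
\operatorname{Cov}(y_i,y_j)=K_{ij}\quad(i\ne j),\qquad
\mathbb E\,\frac{x_i^2-x_i}{2}=\mathbb Eq_i^2=\mu^2+\eta(\mathbf 0).
$$

Put $c_i=\operatorname{Cov}(y_i,\hat\mu)$, and let $\bar c=\frac1n\sum_i c_i=\operatorname{Var}\hat\mu$. The summands in (1) then have expectations

$$
\mathbb E\big[(y_i-\hat\mu)(y_j-\hat\mu)\big]=K_{ij}-c_i-c_j+\bar c\qquad(i\neq j), \tag{4}
$$

$$
\mathbb E\Big[\frac1n\sum_i\frac{x_i^2-x_i}{2}-\hat\mu^2\Big]=\eta(\mathbf 0)-\bar c. \tag{5}
$$

So each has bias at most $3\max_i|c_i|$ in absolute value.

Let $\bar q=\frac1n\sum_iq_i$, whose variance is $\kappa/n$. The covariance matrices of $(y_i)$ and $(q_i)$ agree off the diagonal, so

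$$
c_i=\operatorname{Cov}(q_i,\bar q)+\frac{\operatorname{Var}y_i-\operatorname{Var}q_i}{n}. \tag{6}
$$

Both $y_i$ and $q_i$ take values in $[0,1]$, so their variances lie in $[0,\frac14]$. By Cauchy–Schwarz,

$$
|c_i|\le\frac12\sqrt{\frac\kappa n}+\frac1{4n}.
$$

This holds at every SNP. Averaging over SNPs, each estimator in (1) has bias at most $\frac32\sqrt{\kappa/n}+\frac3{4n}$ in absolute value.

**Step (2): Averaging over SNPs.** Each estimator in (1) is an average of $p$ independent terms. These terms lie in $[-1,1]$, because $y_{i\ell}$, $\hat\mu_\ell$ and $(x_{i\ell}^2-x_{i\ell})/2$ all lie in $[0,1]$. By (3) with $t=2\sqrt{2\log(n+1)/p}$, each estimator is within $t$ of its mean except with probability at most $2(n+1)^{-4}$.

There are $\binom n2+1\le(n+1)^2/2$ estimators, so with probability at least $1-(n+1)^{-2}$ all of them are within $t$ of their means. Adding the bias bound of Step (1) gives $\Delta$. $\qquad\blacksquare$
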